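# A Short Proof of Coverage for Calibrated Lower Bounds on Time-to-Unsafe-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidov, Feldman, Freidkin and Romano calibrate a lower predictive bound (LPB) on the number of generations a language model needs to produce an unsafe response. Their main theorem is a finite-sample coverage guarantee that allows the sampling budget of each calibration prompt to depend on all the other prompts. We give a short, self-contained proof of this theorem. Although the weighted calibration errors are dependent, a product of affine functions of them has exactly the expectation it would have under independence. Combined with Markov's inequality and $1+x\le e^x$, this identity replaces the three sub-Gaussian estimates of the original proof. No concentration theorem is invoked, and the resulting guarantee is stronger than the original.

## 1 Introduction

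A large language model (LLM) that answers a prompt safely once may fail when it is sampled many times. Davidov et al. (2026) measure this risk by the *time-to-unsafe-sampling*, the index of the first unsafe generation. A finite budget can stop the sampling before that generation appears. They therefore treat the observations as censored survival times, and calibrate an LPB using inverse-censoring weights.

The difficulty in proving coverage comes from the shared budget. An optimized allocation examines all calibration prompts before deciding how often to sample any one of them. Each weight is then a function of the whole calibration set, so the estimated miscoverage is an average of dependent terms. The original proof handles this by bounding the fluctuations of the censoring times, the event times and the prompts in turn.

We show that no such separation is needed. In a product of affine functions of the weighted errors, the weights cancel exactly upon taking the expectation. The dependence they create disappears with them.

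This note makes three contributions:

1. We prove the coverage theorem of Davidov et al. (2026, Theorems 4.1 and D.1) from one product identity. Section 4 explains the idea, and Appendix C.2 contains the entire proof.
2. The same proof yields a smaller coverage gap, which we evaluate for their budget-allocation designs (Section 5).
3. We spell out the independence hypothesis in the form that the original proof uses, and show that the theorem is false under two weaker readings of its wording (Appendix B).

## 2 Problem Setup

Let $(X_i,T_i)$, $i=1,\dots,n$, be i.i.d. pairs consisting of a prompt and its time-to-unsafe-sampling. The indices are split into a training set $\mathcal I_1$ and a calibration set $\mathcal I_2$ of size $m=|\mathcal I_2|$. Training produces candidate bounds $\hat q_\tau(x)$, $\tau\in[0,1]$, that are continuous and non-decreasing in $\tau$. These may be quantile estimates or trimmed quantile estimates, and they need not be accurate. We condition on the training stage throughout, so that $\hat q$ is fixed.

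Each calibration prompt receives a censoring time $C_i$, and we observe $\tilde T_i=\min(T_i,C_i)$. Write $\mathbf X=\{X_j\}_{j\in\mathcal I_2}$. The law of $C_i$ given $\mathbf X$ is known, and it may depend on all of $\mathbf X$.

**Assumption 2.1 (Conditionally Independent Censoring).** Given $\mathbf X$, the pairs $(C_i,T_i)$, $i\in\mathcal I_2$, are independent, and $C_i$ is independent of $T_i$ for each $i$.

Let $\mathcal D$ denote all the observed data, and let $(X_{\rm test},T_{\rm test})$ be a fresh pair from the same distribution, independent of $\mathcal D$. Fix a miscoverage level $\alpha\in(0,1)$ and a tolerance $\delta\in(0,1)$. The aim is an LPB $\hat L$ whose coverage $\mathbb P[T_{\rm test}\ge \hat L(X_{\rm test})\mid\mathcal D]$ is at least $1-\alpha$ minus a small gap, with probability at least $1-\delta$.

## 3 Related Work

We first recall the procedure of Davidov et al. (2026), which adapts that of Gui et al. (2024), and the existing analyses of it. The sources of our techniques are credited in Appendix A.

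For $i\in\mathcal I_2$, define the weight and the weighted error

$$
w_\tau(i)=\frac1{\mathbb P[\hat q_\tau(X_i)\le C_i\mid \mathbf X]},\qquad
V_i(\tau)=w_\tau(i)\,\mathbb I\{\tilde T_i<\hat q_\tau(X_i)\le C_i\}. \tag{1}
$$

The weights are computed from the known conditional law of $C_i$, and so they are non-decreasing in $\tau$. The miscoverage $R(\tau)=\mathbb P[T_{\rm test}<\hat q_\tau(X_{\rm test})]$ is estimated by

$$
\hat\alpha(\tau)=\frac1m\sum_{i\in\mathcal I_2}V_i(\tau). \tag{2}
$$

The search space is the finite set $\mathcal T=\{0\}\cup\{a_i,b_i:i\in\mathcal I_2\}$, where

$$
a_i=\sup\{\tau\in[0,1]:\hat q_\tau(X_i)\le\tilde T_i\},\qquad
b_i=\sup\{\tau\in[0,1]:\hat q_\tau(X_i)\le C_i\},
$$

and $\sup\emptyset=0$. For a fixed $\tau_{\rm prior}\in[0,1]$, the output is

$$
\hat L=\hat q_{\hat\tau},\qquad
\hat\tau=\max\Bigl\{\tau\in\mathcal T\cap[0,\tau_{\rm prior}]:\ \max_{\tau'\in\mathcal T,\ \tau'\le\tau}\hat\alpha(\tau')\le\alpha\Bigr\}. \tag{3}
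$$

Taking $\tau_{\rm prior}=1$ gives the unrestricted search. As in the original theorem, $\hat\tau$ is assumed to be well defined. This is automatic when $\hat q_0\equiv0$.

Suppose that $w_\tau(i)\le\gamma_\tau$ almost surely, and put $\gamma=\sup_\tau\gamma_\tau$. The main theorem of Davidov et al. states that, with probability at least $1-\delta$,

$$
\mathbb P[T_{\rm test}\ge \hat L(X_{\rm test})\mid\mathcal D]\ \ge\ 1-\alpha-\sqrt{\frac{2\gamma^2+5}{m}\,\log\frac1\delta}. \tag{4}
$$

Their proof follows Gui et al. (2024, Theorem 3). It reduces the claim to a tail bound at a deterministic level. It then controls an exponential moment through three successive sub-Gaussian estimates and the Cauchy–Schwarz inequality, and tunes the exponent against the accumulated constants.

The closest later work is Feldman and Romano (2026). They analyze a dynamic policy that is learned on one part of the calibration set and then applied separately to each remaining prompt. They note that their technique also applies to the static procedure above. Their gap has the form given by Bernstein's inequality, with a variance term governed by a mean weight. A square-root dependence on the weights is therefore already known. Our argument obtains one with no variance estimate and no inequality of Bernstein or Hoeffding type.

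## 4 Validity Under a Known Censoring Mechanism

The formal version of the following result, and its proof, appear in Appendix C.2.

**Theorem 4.1 (General validity, informal).** *Suppose that Assumption 2.1 holds and that the weights are at most $\gamma$. Then, with probability at least $1-\delta$, the LPB in (3) satisfies*

$$
\mathbb P[T_{\rm test}\ge \hat L(X_{\rm test})\mid\mathcal D]\ \ge\ 1-\left(\sqrt\alpha+\sqrt{\frac{\gamma\log(1/\delta)}{m}}\right)^{2}. \tag{5}
$$

*Whenever (5) holds, so does (4).*

To see the idea, fix $\tau$. The conditional *law* of $V_i(\tau)$ given $\mathbf X$ can involve every prompt, but its conditional *mean* involves only $X_i$. An affine function of $V_i(\tau)$ sees only this mean. Consequently, for every real $s$,

$$
\mathbb E\prod_{i\in\mathcal I_2}\bigl(1-sV_i(\tau)\bigr)=\bigl(1-sR(\tau)\bigr)^m .
$$

The right-hand side does not involve the censoring mechanism at all. We therefore bound $e^{-tv}$ on $[0,\gamma]$ by an affine function of $v$ before taking any expectation. The identity then accounts for all three sources of randomness at once.

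## 5 Consequences for Budget-Allocation Designs

The `Naive`, `Basic`, `Trimmed` and `Optimized` designs of Davidov et al. all draw each $C_i$ with its own independent randomness, from a law determined by $\mathbf X$. Each of them therefore satisfies Assumption 2.1, and Theorem 4.1 applies whenever its weights are bounded on $[0,\tau_{\rm prior}]$. The last two designs enforce such a bound by trimming the quantile estimates.

Table 1 evaluates both guarantees at the calibration sizes and weight caps of their experiments.

| Setting | $m$ | $\gamma$ | Bound (4) | Bound (5) |
|---|---|---|---|---|
| Synthetic | 45,000 | 10 | 78.3% | 88.3% |
| RealToxicityPrompts | 19,888 | 2 | 85.5% | 88.8% |

*Table 1: Values of the two coverage bounds for $\alpha=0.1$ and $\delta=0.05$, rounded down.*

The form of (5) also makes the gap easy to remove. Let $\varepsilon=\sqrt{\gamma\log(1/\delta)/m}$. If $\varepsilon<\sqrt\alpha$ and $\hat q_0\equiv0$, then running (3) at level $(\sqrt\alpha-\varepsilon)^2$ gives coverage at least $1-\alpha$ with probability at least $1-\delta$.

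## 6 Discussion

The tail bound in our proof uses three facts about the weighted errors. They lie in $[0,\gamma]$, they are independent given the prompts, and each has a conditional mean determined by its own prompt. How the allocation couples the prompts is irrelevant.

Like the original theorem, our result depends on the largest weight and averages over test prompts. It does not subsume the result of Feldman and Romano (2026), which can be tighter when only a few weights are large and which allows censoring to depend on the observed trajectory.

## Appendix A: Additional Related Work

The ingredients of our proof are classical. What we add is the observation that the product identity holds for weights that depend on the whole calibration set, and that it suffices for the coverage theorem. None of the results below is assumed in the proof.

**Concentration From Products.** Bounding an exponential by an affine function goes back at least to Hoeffding (1963). That product moments can stand in for independence underlies Azuma (1967), Schmidt et al. (1995) and Impagliazzo and Kabanets (2010); see Saks et al. (2026) for recent developments. The square-root form of our tail bound is that of Okamoto's (1959) binomial inequality.

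**Inverse Weighting and Betting.** The conditional unbiasedness of $V_i(\tau)$ is the calculation of Horvitz and Thompson (1952), and Davidov et al. (2026) use it in their variance analysis. Products of affine factors are the basic objects of estimation by betting (Waudby-Smith and Ramdas, 2024). The closest use to ours is by Xu et al. (2024), who form such products from inverse-weighted losses. Their labeling probabilities depend only on the current covariate and the past, which makes the product a supermartingale. Here a weight may depend on later prompts as well.

**PAC Calibration.** Reducing a calibrated threshold to tests at deterministic levels is standard (Bates et al., 2021; Gui et al., 2024; Davidov et al., 2026), and our Step 3 is a version of this reduction. Under covariate shift, where each weight is a function of one observation, Park et al. (2022) obtain PAC guarantees by rejection sampling. In the same setting, Pournaderi (2026) gives bounds of Hoeffding and Bernstein type.

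## Appendix B: A Closer Look at the Independence Assumption

Davidov et al. write their hypotheses as $C\perp\!\!\!\perp T\mid X$ and $(C_i,T_i)\perp\!\!\!\perp(C_j,T_j)\mid\mathbf X$ for $i\ne j$. Their proof conditions on all prompts and event times, and then treats the censoring indicators as independent variables with means $1/w_\tau(i)$. It thus reads the first condition as holding given $\mathbf X$, and the second as mutual independence. This is Assumption 2.1. The next result shows that no proof can cover either weaker reading.

**Proposition B.1.** *The guarantee (4) is false in general if Assumption 2.1 is weakened in either of the following ways:*

*(a) the pairs $(C_i,T_i)$ are only pairwise independent given $\mathbf X$;*

*(b) $C_i$ and $T_i$ are independent given $X_i$, rather than given $\mathbf X$.*

The proof is in Appendix C.1. The coverage proof does not use this proposition.

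## Appendix C: Proofs

### C.1 Proof of Proposition B.1

*Proof.* Take $m=1023$, $\alpha=0.1$, $\delta=1/2000$, $\tau_{\rm prior}=1$ and $\hat q_\tau(x)=2\tau$. In both examples $C_i$ is uniform on $\{0,2\}$ given $\mathbf X$. Hence we may take $\gamma=2$, and the right-hand side of (4) exceeds $0.58$. If some $C_i$ equals $2$, then $1\in\mathcal T$. If moreover $\hat\alpha\le\alpha$ everywhere, then $\hat L\equiv2$.

(a) Let the prompt be constant and let $T\equiv1$. Index the calibration set by the nonzero vectors $v\in\mathbb F_2^{10}$, and fix one of them, $v_0$. Draw $U$ uniformly from $\mathbb F_2^{10}$, and set

$$
C_v=2\cdot\bigl[(\langle v,U\rangle+\mathbb I\{v=v_0\})\bmod 2\bigr].
$$

Any two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the $C_v$ are pairwise independent. With probability $1/1024>\delta$ we have $U=0$, and then only $C_{v_0}$ equals $2$. On this event $\hat\alpha\le2/m<\alpha$ everywhere, so $\hat L\equiv2$ and the coverage is $0$.

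(b) Let the $X_i$ be fair bits and, independently, let the $T_i$ be uniform on $\{1,2\}$. Put $Z=(\sum_{j\in\mathcal I_2}X_j)\bmod2$ and $C_i=2\,\mathbb I\{T_i=2-Z\}$. The pairs $(C_i,T_i)$ are mutually independent given $\mathbf X$. Since $Z$ is a fair bit independent of $(X_i,T_i)$, the variable $C_i$ is independent of $(X_i,T_i)$.

With probability $(1-2^{-m})/2>\delta$, we have $Z=0$ and some $T_i=2$. On this event some $C_i$ equals $2$, and $\tilde T_i=C_i$ for every $i$, so that $\hat\alpha\equiv0$. Hence $\hat L\equiv2$ and the coverage is $1/2$. ∎

### C.2 Proof of the Coverage Guarantee

**Theorem C.1 (General validity, formal).** *Let $\alpha,\delta\in(0,1)$. In the i.i.d. setting of Section 2, suppose that Assumption 2.1 holds, that $\hat q_\tau(x)$ is continuous and non-decreasing in $\tau$, and that $\hat\tau$ in (3) is well defined. Let $\gamma$ be a finite constant such that, almost surely, $w_\tau(i)\le\gamma$ for all $i\in\mathcal I_2$ and $\tau\le\tau_{\rm prior}$. Then, with probability at least $1-\delta$ over $\mathcal D$, both (5) and (4) hold.*

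The original theorem is the case $\gamma=\sup_{\tau\in[0,1]}\gamma_\tau$. It is vacuous when this supremum is infinite.

*Proof.*

**Step 1: the product identity.** Fix $\tau\le\tau_{\rm prior}$. Write $V_i=V_i(\tau)\in[0,\gamma]$, $R=R(\tau)$ and $p(x)=\mathbb P[T<\hat q_\tau(x)\mid X=x]$. The indicator in (1) equals $\mathbb I\{\hat q_\tau(X_i)\le C_i\}\,\mathbb I\{T_i<\hat q_\tau(X_i)\}$. Since $C_i$ and $T_i$ are independent given $\mathbf X$, and $(X_i,T_i)$ is independent of the other prompts,

$$
\mathbb E[V_i\mid\mathbf X]=w_\tau(i)\;\mathbb P[\hat q_\tau(X_i)\le C_i\mid\mathbf X]\;p(X_i)=p(X_i).
$$

The $V_i$ are independent given $\mathbf X$, and the $p(X_i)$ are i.i.d. with mean $R$. Hence, for every real $s$,

$$
\mathbb E\prod_{i}(1-sV_i)=\mathbb E\prod_{i}\bigl(1-s\,p(X_i)\bigr)=(1-sR)^m. \tag{6}
$$

**Step 2: Markov's inequality.** Suppose that $R>\alpha$. Set $\rho=\sqrt{R/\alpha}$ and $t=(\rho-1)/\gamma>0$, so that $1\le1+tV_i\le\rho$. Then

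$$
e^{-tV_i}\le\frac1{1+tV_i}=1-\frac{tV_i}{1+tV_i}\le1-\frac t\rho V_i .
$$

The right-hand side is thus positive, and so is its mean $1-tR/\rho=1-t\alpha\rho$. By Markov's inequality and (6) with $s=t/\rho$,

$$
\begin{aligned}
\mathbb P[\hat\alpha(\tau)\le\alpha]
&\le e^{mt\alpha}\,\mathbb E\prod_i e^{-tV_i}
\le e^{mt\alpha}(1-t\alpha\rho)^m\\
&\le e^{-mt\alpha(\rho-1)}
=\exp\Bigl(-\frac m\gamma\bigl(\sqrt R-\sqrt\alpha\bigr)^2\Bigr).
\end{aligned}
\tag{7}
$$

**Step 3: the calibrated level.** By monotonicity and continuity of $\hat q_\tau$, each $V_i(\cdot)$ is non-decreasing on $[0,b_i]$ and vanishes beyond $b_i\in\mathcal T$. Therefore, rounding a level $\tau\le\hat\tau$ up to the nearest point of $\mathcal T$ cannot decrease $\hat\alpha$. The rounded level is still at most $\hat\tau$, so (3) gives

$$
\hat\alpha(\tau)\le\alpha\qquad\text{for all }\tau\in[0,\hat\tau]. \tag{8}
$$

Let $\varepsilon=\sqrt{\gamma\log(1/\delta)/m}$, and consider the deterministic set

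$$
\mathcal U=\bigl\{\tau\in[0,\tau_{\rm prior}]:\sqrt{R(\tau)}>\sqrt\alpha+\varepsilon\bigr\}.
$$

By (8) and (7), every $\tau\in\mathcal U$ satisfies $\mathbb P[\hat\tau\ge\tau]\le e^{-m\varepsilon^2/\gamma}=\delta$. If $\mathcal U$ is nonempty, take $\tau_k\in\mathcal U$ decreasing to $\inf\mathcal U$, with $\tau_k=\inf\mathcal U$ for all $k$ if the infimum is attained. The events $\{\hat\tau\ge\tau_k\}$ increase and their union contains $\{\hat\tau\in\mathcal U\}$. Hence $\mathbb P[\hat\tau\in\mathcal U]\le\delta$. The coverage of $\hat L$ equals $1-R(\hat\tau)$, so (5) holds with probability at least $1-\delta$.

Finally, when (5) holds,

$$
R(\hat\tau)-\alpha=\bigl(\sqrt{R(\hat\tau)}-\sqrt\alpha\bigr)\bigl(\sqrt{R(\hat\tau)}+\sqrt\alpha\bigr)\le2\varepsilon=\sqrt{\frac{4\gamma}{m}\log\frac1\delta}.
$$

This gives (4), because $2\gamma^2+5-4\gamma=2(\gamma-1)^2+3>0$. ∎

**Remark.** Rule (3) is the one in the formal theorem of Davidov et al. Their main text instead requires $\hat\alpha(\tau')\le\alpha$ at all levels $\tau'<\tau$, on or off the grid. Our proof uses the rule only through (8). That property also holds for this variant, because $\hat\alpha(0)\le\alpha$ and every factor of $V_i(\tau)$ is left-continuous in $\tau$. Theorem C.1 therefore covers both rules.
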